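# The Dimension of Normal Ranking Domains for Probabilistic Liveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Ranking domains*, introduced by Urabe, Hara and Hasuo, are ordered corecursive algebras in which liveness certificates take their values. For reachability probabilities those authors give a real-valued instance, which is incomplete, and a distribution-valued one, which is complete. We study what lies in between for *normal* ranking domains, in which declaring a state accepting never worsens its rank.

For discrete Markov chains whose nonzero transition probabilities are bounded away from 0, we characterize exactly the lower bounds that normal ranking domains of *finite breadth* can certify. Finite breadth covers all finite-dimensional and all semialgebraic orders. Two dimensions already give the full power of this class, and one does not. In particular, the downward-biased random walk has a linear ranking supermartingale, yet no domain in the class proves that it terminates almost surely.

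We then construct a normal ranking domain that is complete for all discrete Markov chains and whose values consist of one real number and a finite list of natural numbers. For maximal reachability in Markov decision processes with finitely many actions per state there is no such saving: a complete lattice carries a complete normal ranking domain if and only if the distribution-valued domain order-embeds in it. An example shows that the lower bound for Markov chains fails without normality.

## I. Introduction

### A. Backgrounds

A proof of liveness usually attaches a *rank* to each state and compares it with the ranks of the successors. This paper asks how complicated the ranks have to be when the system is probabilistic.

*1) A Running Example:* Suppose that we toss a fair coin until it has shown $n$ heads. The state is the number of heads still missing, and $0$ is accepting:

$$\cdots\xrightarrow{\;1/2\;}\overset{\circlearrowleft\,1/2}{3}\xrightarrow{\;1/2\;}\overset{\circlearrowleft\,1/2}{2}\xrightarrow{\;1/2\;}\overset{\circlearrowleft\,1/2}{1}\xrightarrow{\;1/2\;}0 .$$

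We call this system the *ladder*. The function $n\mapsto 2n$ drops by $1$ in expectation at each step before acceptance. It is thus an *additive ranking supermartingale* [2], and it proves that $0$ is reached almost surely.

*2) Ranking Domains:* Urabe, Hara and Hasuo [1] axiomatize the possible sets of ranks. A *ranking domain* is a complete lattice with a monotone algebra structure that is *corecursive* [3], meaning that the rank equations of every system have exactly one solution. A single soundness theorem then covers all ranking domains. For probabilistic transition systems (PTSs), that is, discrete Markov chains, they find the following [1, §IV].

- The algebra on $[0,\infty]$ behind additive ranking supermartingales is not corecursive.
- Discounting by a factor $\gamma<1$ gives a ranking domain on $[0,1]$. It is incomplete. On the ladder, its best lower bound for the reachability probability is $(\gamma/(2-\gamma))^n$.
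- The set $\mathcal D\mathbb N_\infty$ of distributions of hitting times is a complete ranking domain. Each of its values is an infinite sequence of reals.

The discounted instance has since led to synthesis algorithms [4]. The distribution-valued one has been extended to Streett conditions by Kura and Unno [5], who note that they know of no synthesis algorithm for it. Two questions arise. Can a better choice of algebra on a finite-dimensional domain achieve completeness, or at least match additive ranking supermartingales? If not, does completeness require entire distributions?

### B. Contributions

We answer both questions for *normal* ranking domains (Def. II.4). Normality says that acceptance is never worse than non-acceptance. It holds whenever the ranking condition imposes nothing at accepting states, as in both probabilistic ranking domains of [1].

We measure a domain by its *breadth*, which is finite if some finite Boolean lattice fails to order-embed in it. Finite breadth covers total orders of any length, their finite products, and semialgebraic orders (Lem. II.6). No continuity or definability of the algebra structure is assumed.

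*1) The Exact Power of Finite Breadth:* Let the *luck number* $\ell(x)$ be the least number of random outcomes that one must be allowed to fix in order to force acceptance from $x$, all other outcomes being adversarial. Consider a PTS whose nonzero transition probabilities are bounded away from $0$. Our main theorem (Thm. III.2) says that a lower bound is certified by some normal ranking domain of finite breadth if and only if it lies below a $[0,1]$-valued submartingale that tends to $0$ uniformly as $\ell\to\infty$. A product of two chains then suffices, while a single chain may not (Prop. III.12).

For almost-sure reachability the criterion is that $\ell$ is bounded on the states reachable before acceptance. This condition does not mention the probabilities. In particular, no normal ranking domain of finite breadth subsumes additive ranking supermartingales, even if the domain is chosen after the system is given.

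*2) The Size of Complete Domains:* It follows that a complete normal ranking domain for PTSs contains every finite Boolean lattice. This cannot be improved to the infinite Boolean lattice $\mathcal P\mathbb N$, which $\mathcal D\mathbb N_\infty$ contains. We construct a complete normal domain without $\mathcal P\mathbb N$, whose values are one real number and a finite list of natural numbers (Thm. IV.1).

With finite angelic choice, in contrast, $\mathcal D\mathbb N_\infty$ is optimal. It order-embeds in every complete normal ranking domain, and every complete lattice containing it carries one (Thm. IV.3).

*3) The Role of Normality:* Without normality there is a complete ranking domain for PTSs on $[0,1]^3$ (Prop. A.1). It stores an infinite computation in the digits of a real number. So the hypothesis cannot be removed from Thm. III.2.

### C. Organization of this Paper

§II recalls ranking domains and fixes order-theoretic notions. §III proves the main theorem. §IV treats complete domains, and §V concludes. The example without normality is in the appendix.

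## II. Preliminaries

We write $\mathcal DX$ for the set of discrete probability distributions on $X$, $\delta_x$ for a Dirac distribution, and $\mathbb N_\infty$ for $\mathbb N\cup\{\infty\}$. Functions and tuples are ordered pointwise. In $[0,1]$ we let $\sup\emptyset=0$. An *embedding* of posets is a map $i$ with $a\sqsubseteq b\Leftrightarrow i(a)\sqsubseteq i(b)$.

### A. Probabilistic Systems

**Definition II.1 (PTS).** Let $F_{\mathsf p}=\mathcal D(-)\times\{0,1\}$. A *PTS* is a coalgebra $c:X\to F_{\mathsf p}X$, written $c(x)=(\tau(x),t(x))$. Its set of *accepting* states is $\mathsf{Acc}=t^{-1}(1)$. A state $y$ is a *successor* of $x$ if $\tau(x)(y)>0$. For $\varepsilon\in(0,1)$, the PTS is *$\varepsilon$-bounded* if all its nonzero transition probabilities are at least $\varepsilon$.

We put $(\mathbb Xf)(x)=\sum_y\tau(x)(y)f(y)$. A *submartingale* is a function $p:X\to[0,1]$ with $p\le\mathbb Xp$ outside $\mathsf{Acc}$. We write $X_0,X_1,\dots$ for the random run, $T$ for the time of its first visit to $\mathsf{Acc}$, and $\mathrm{Reach}_c(x)=\Pr_x(T<\infty)$.

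For a coalgebra $c:X\to FX$ and an algebra $a:FA\to A$, let $\Phi_{c,a}(f)=a\circ Ff\circ c$. Then $\mathrm{Reach}_c$ is the least fixed point of $\Phi_{c,\sigma}$, where the modality $\sigma:F_{\mathsf p}[0,1]\to[0,1]$ is given by $\sigma(\mu,1)=1$ and $\sigma(\mu,0)=\mathrm{mean}(\mu)$.

In §IV-B we also use *Markov decision processes* (MDPs). These are coalgebras of $F_{\mathsf m}=\mathcal P^+_{\mathrm{fin}}\mathcal D(-)\times\{0,1\}$, where $\mathcal P^+_{\mathrm{fin}}$ gives the nonempty finite subsets. Their modality is $\sigma(\Gamma,1)=1$ and $\sigma(\Gamma,0)=\max_{\mu\in\Gamma}\mathrm{mean}(\mu)$. The least fixed point of $\Phi_{c,\sigma}$, again written $\mathrm{Reach}_c$, is the maximal reachability probability. By monotone convergence it equals $\sup_n\Phi_{c,\sigma}^n(0)$.

### B. Ranking Domains

Let $F$ be $F_{\mathsf p}$ or $F_{\mathsf m}$. An algebra $r:FR\to R$ on a poset is *monotone* if every $\Phi_{c,r}$ is monotone. It is *corecursive* if every $\Phi_{c,r}$ has a unique fixed point, which we denote by $(\!|c|\!)_r$.

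**Definition II.2 ([1, Def. III.10–III.11]).** A *ranking domain* consists of a complete lattice $(R,\sqsubseteq)$, a monotone corecursive algebra $r:FR\to R$, and a map $q:R\to[0,1]$ that preserves all joins and satisfies

$$q\circ r\le\sigma\circ Fq. \tag{Lax}$$

A *ranking arrow* for $c:X\to FX$ is a map $b:X\to R$ with $b\sqsubseteq\Phi_{c,r}(b)$.

**Theorem II.3 (soundness, [1, Thm. III.12]).** *Every ranking arrow $b$ for $c$ satisfies $q\circ b\le\mathrm{Reach}_c$.* ∎

We say that the domain *certifies* $h:X\to[0,1]$ if $h\le q\circ b$ for some ranking arrow $b$. It is *complete* for a class of systems if it certifies $\mathrm{Reach}_c$ for each $c$ in the class.

Since $(\!|c|\!)_r$ is both the least and the greatest fixed point, the Knaster–Tarski theorem gives

$$\Phi_{c,r}(b)\sqsubseteq b\;\Rightarrow\;(\!|c|\!)_r\sqsubseteq b, \tag{Ind}$$

$$b\sqsubseteq\Phi_{c,r}(b)\;\Rightarrow\;b\sqsubseteq(\!|c|\!)_r. \tag{Coind}$$

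Monotonicity, applied to constant coalgebras, says that $r\circ Ff\sqsubseteq r\circ Fg$ whenever $f\sqsubseteq g:Y\to R$. Here $Y$ is arbitrary, so an atom of a distribution may be split into several points of $Y$. Hence moving any part of the probability mass upwards in $R$ can only increase the value of $r$.

**Definition II.4 (normality).** An algebra $r$ on a poset, or a ranking domain with algebra $r$, is *normal* if $r(\mu,0)\sqsubseteq r(\mu,1)$ for every first argument $\mu$.

Let $\mathbf 1\in R$ be the value of $(\!|-|\!)_r$ at an accepting state whose only transition is a self-loop. In a normal domain, the constant function $\mathbf 1$ satisfies

$$\Phi_{c,r}(\mathbf 1)\sqsubseteq\mathbf 1\quad\text{for every }c. \tag{1}$$

### C. Breadth

**Definition II.5.** A complete lattice has *breadth at most $d$* if $\mathcal P\{0,\dots,d\}$ does not embed in it. It has *finite breadth* if this holds for some $d\in\mathbb N$.

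The next two facts are standard; see [6] for the dimension of posets.

**Lemma II.6.** *A complete lattice $R$ has finite breadth if (i) it embeds in a product of finitely many chains, or (ii) $R\subseteq\mathbb R^m$ and its order is definable in an o-minimal expansion of the real field, for example semialgebraic.*

*Proof.* Suppose that $\mathcal P\{0,\dots,d\}$ embeds in $R$.

(i) For each $j$ there is a coordinate in which the image of $\{j\}$ strictly exceeds the image of its complement, and hence the images of all other singletons. These $d+1$ coordinates are distinct, which bounds $d$.

(ii) The sets $\{a\mid a\sqsubseteq b\}$, for $b\in R$, shatter the images of the $d+1$ singletons. A definable family in an o-minimal structure has finite VC dimension [7, Ch. 5], which bounds $d$. ∎

**Lemma II.7.** *Let $x_i,y_i$ ($i\in I$) be elements of a complete lattice such that $x_i\sqsubseteq y_j$ holds exactly when $i\ne j$. Then $S\mapsto\bigsqcup_{i\in S}x_i$ is an embedding of $\mathcal PI$.*

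*Proof.* The map is monotone. If $j\in S\setminus S'$, then the image of $S'$ is below $y_j$ and the image of $S$ is not. ∎

**Remark II.8.** Complete proof rules with scalar values exist outside the framework of ranking domains. For almost-sure termination with bounded branching, Majumdar and Sathiyanarayana [9] give such a rule and show that the rule of McIver et al. [8] is complete too. These rules supplement one-step inequalities with uniformity conditions on sublevel sets. For an exact quantitative lower bound, [9] uses one certificate for each error $1/n$. The quantitative $\omega$-regular certificates of Abate et al. [10] are likewise complete up to an arbitrarily small error. Kura, Unno and Tsukada [11] obtain exact lower bounds from a single certificate through uniqueness of fixed points, by a rule that they note is incomplete. These works analyze particular rules. Our lower bounds quantify over all algebras that satisfy Def. II.2 and Def. II.4.

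## III. Ranking Domains of Finite Breadth

Throughout this section $F=F_{\mathsf p}$.

### A. Luck Numbers and the Main Theorem

**Definition III.1 (luck number).** For a set $W$ of states of a PTS, let $\mathrm{Attr}(W)$ be the least superset of $W$ that contains a state whenever it contains all its successors. Put

$$W_0=\mathrm{Attr}(\mathsf{Acc}),\qquad W_{k+1}=\mathrm{Attr}\bigl(W_k\cup\{x\mid x\text{ has a successor in }W_k\}\bigr).$$

The *luck number* $\ell(x)$ is the least $k$ with $x\in W_k$, or $\infty$ if there is none.

Thus $W_k$ is the winning region of a reachability game in which the opponent picks the successors, except on at most $k$ occasions of our choice. By the definition, if $\ell(x)\ge k\ge1$ then

$$x\notin\mathsf{Acc},\quad\text{all successors of }x\text{ have }\ell\ge k-1,\quad\text{and some successor has }\ell\ge k. \tag{2}$$

**Theorem III.2 (the power of finite breadth).** *Let $c:X\to F_{\mathsf p}X$ be an $\varepsilon$-bounded PTS and let $h:X\to[0,1]$. The following are equivalent.*

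1. *Some normal ranking domain of finite breadth certifies $h$.*
2. *Some normal ranking domain on a product of two chains certifies $h$.*
3. *There is a submartingale $p\ge h$ with $\lim_{n\to\infty}\sup\{p(x)\mid\ell(x)\ge n\}=0$.*

We prove 1 ⇒ 3 in §III-B and 3 ⇒ 2 in §III-C. The implication 2 ⇒ 1 is Lem. II.6.

**Corollary III.3.** *Let $x$ be a state of an $\varepsilon$-bounded PTS. Let $Y$ be the least set that contains $x$ and all successors of its non-accepting members. Some normal ranking domain of finite breadth has a ranking arrow $b$ with $q(b(x))=1$ if and only if $\sup_{y\in Y}\ell(y)<\infty$.*

*Proof.* A submartingale with $p(x)=1$ equals $1$ on $Y$. Conversely, the indicator function of $Y$ is a submartingale. Apply Thm. III.2 to the indicator function of $\{x\}$. ∎

**Example III.4.** Consider the walk on $\mathbb N$ with accepting state $0$ that moves down with probability $s\in(0,1)$ and up otherwise. Here $\ell(n)=n$.

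- For $s=2/3$, the function $3n$ is an additive ranking supermartingale. Yet no normal ranking domain of finite breadth proves almost-sure reachability from the state $1$.
- For $s=1/3$, the exact probabilities $\mathrm{Reach}(n)=2^{-n}$ are certified in two dimensions.

Consider also a system that, in its $i$-th round, waits $2^i$ steps and then accepts with probability $1/2$. Its expected running time is infinite, but $\ell\le1$ everywhere. So for almost-sure reachability, additive ranking supermartingales and normal ranking domains of finite breadth are incomparable.

**Remark III.5.** Proving almost-sure termination by fixing some coin tosses and treating the others as adversarial is the idea of the *planners* of Arons, Pnueli and Zuck [12] and the *patterns* of Esparza, Gaiser and Kiefer [13]. There the fixed tosses come in consecutive blocks, whereas Def. III.1 lets them be scattered. The main point of Cor. III.3 is the converse: for the systems considered, every almost-sure reachability proof in a normal domain of finite breadth can be replaced by an argument of this kind.

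### B. The Lower Bound

Fix a normal ranking domain and $\varepsilon\in(0,1)$. For $a,b\in R$ we write

$$a\oplus b=r\bigl((1-\varepsilon)\delta_a+\varepsilon\delta_b,\;0\bigr).$$

This operation is monotone in both arguments.

The *$\varepsilon$-ladder* has state set $\mathbb N$. The state $0$ is accepting and has a self-loop. The state $n+1$ stays where it is with probability $\varepsilon$ and otherwise moves to $n$. Let $a_n\in R$ be the value of the unique fixed point at $n$. Then $a_0=\mathbf 1$ and $a_{n+1}=a_n\oplus a_{n+1}$. We put $g_n(y)=a_n\oplus y$.

**Theorem III.6 (ladder theorem).** *If a normal ranking domain has finite breadth, then $q(a_n)\to0$ as $n\to\infty$.*

We shall show that breadth at most $d$ forces the domain to overlook $d$ consecutive failures: some fixed rank remains valid however far up the ladder those failures send us. We then build a transient walk out of such overlooked events.

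**Lemma III.7.** *If $a_n\oplus y\sqsubseteq y$, then $a_{n+1}\sqsubseteq y$. Moreover $a_0\sqsupseteq a_1\sqsupseteq a_2\sqsupseteq\cdots$.*

*Proof.* The states $0,\dots,n+1$ form a PTS, whose unique fixed point is $(a_0,\dots,a_{n+1})$. The hypothesis makes $(a_0,\dots,a_n,y)$ a prefixed point, so (Ind) gives the first claim.

By (1) we have $a_0\oplus a_0\sqsubseteq a_0$, hence $a_1\sqsubseteq a_0$. If $a_n\sqsubseteq a_{n-1}$, then $a_n\oplus a_n\sqsubseteq a_{n-1}\oplus a_n=a_n$, hence $a_{n+1}\sqsubseteq a_n$. ∎

**Lemma III.8.** *Suppose that $R$ has breadth at most $d$. For every $n$ there is $n'>n$ such that*

$$a_{n'}\sqsubseteq g_n^d(a_N)\quad\text{for all }N>n.$$

*Proof.* Fix $n$, write $g=g_n$, and put $h_j=\bigwedge_{N>n}g^j(a_N)$, the meet in $R$. For $N>n$ we have

$$a_N=a_{N-1}\oplus a_N\sqsubseteq g(a_N). \tag{3}$$

It follows that $h_j\sqsubseteq h_{j+1}$. By monotonicity we also have $g(h_j)\sqsubseteq h_{j+1}$.

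Assume that the claim fails, so that $a_N\not\sqsubseteq h_d$ for all $N>n$. We choose numbers $n+1=N_0<N_1<\dots<N_{d+1}$ and elements $x_j,y_j$ for $0\le j\le d$. Given $N_j$, put

$$x_j=a_{N_j}\wedge h_{j+1}.$$

We claim that $x_j\not\sqsubseteq h_j$. Otherwise, from $x_j\sqsubseteq a_{N_j}$, $x_j\sqsubseteq h_j$ and $a_{N_j-1}\sqsubseteq a_n$ we would get

$$a_{N_j-1}\oplus x_j\;\sqsubseteq\;(a_{N_j-1}\oplus a_{N_j})\wedge g(h_j)\;\sqsubseteq\;a_{N_j}\wedge h_{j+1}\;=\;x_j.$$

Lem. III.7 would then give $a_{N_j}\sqsubseteq x_j\sqsubseteq h_j\sqsubseteq h_d$, contrary to the assumption.

So $x_j\not\sqsubseteq g^j(a_N)$ for some $N>n$. The same holds for all larger $N$, because the $a_N$ decrease. We can therefore pick $N_{j+1}>N_j$ such that $y_j=g^j(a_{N_{j+1}})$ is not above $x_j$.

For $i<j$ we have $x_i\sqsubseteq h_{i+1}\sqsubseteq h_j\sqsubseteq y_j$. For $i>j$ we have $x_i\sqsubseteq a_{N_i}\sqsubseteq a_{N_{j+1}}\sqsubseteq y_j$, where the last step iterates (3). By Lem. II.7, $\mathcal P\{0,\dots,d\}$ embeds in $R$. This is a contradiction. ∎

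*Proof (Thm. III.6).* Let $R$ have breadth at most $d$, where $d\ge1$. By Lem. III.8 there are $0=n_0<n_1<\cdots$ with

$$a_{n_i}\sqsubseteq g_{n_{i-1}}^d(a_N)\qquad(i\ge1,\;N>n_{i-1}). \tag{4}$$

Put $\theta=\varepsilon^d$ and $\xi=1-\theta/2$. Choose $K\ge1$ with $\xi^{K+1}\le1/2$.

We define a PTS $z$. It has an accepting state $[0]$ with a self-loop, and non-accepting states $(i,j)$ for $i\ge1$ and $1\le j\le d$. For $i\geq 1$ we write $[i]$ for $(i,d)$. From $(i,j)$ the system moves

- with probability $1-\varepsilon$ to $[i-1]$, and
- with probability $\varepsilon$ to $(i,j-1)$ if $j>1$, or to $[i+K]$ if $j=1$.

Define $b([0])=a_0$ and $b(i,j)=g_{n_{i-1}}^j(a_{n_{i+K}})$. By (4), $b([i])\sqsupseteq a_{n_i}$ for all $i\ge0$. Therefore

$$\Phi_{z,r}(b)(i,j)\;\sqsupseteq\;a_{n_{i-1}}\oplus g_{n_{i-1}}^{j-1}(a_{n_{i+K}})\;=\;b(i,j).$$

Also $\Phi_{z,r}(b)([0])=a_0$. So $b$ is a ranking arrow, and Thm. II.3 gives $q(a_{n_i})\le\mathrm{Reach}_z([i])$.

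Observed only at the states $[i]$, the system is a random walk that moves up by $K$ with probability $\theta$ and down by $1$ otherwise. For $i\ge1$ we have

$$(1-\theta)\xi^{i-1}+\theta\xi^{i+K}\le\xi^{i-1}(1-\theta+\theta/2)=\xi^i.$$

Thus $i\mapsto\xi^i$ is a prefixed point of the reachability equations of this walk, and $\mathrm{Reach}_z([i])\le\xi^i$. Hence $q(a_{n_i})\to0$. Since $q(a_n)$ is nonincreasing in $n$, the theorem follows. ∎

Corecursiveness enters through (Ind) in Lem. III.7. This is the step that fails for additive ranking supermartingales, where $y=\infty$ is a second solution of $a_n\oplus y=y$.

The next lemma transfers the bound from the ladder to every $\varepsilon$-bounded system.

**Lemma III.9.** *In a normal ranking domain, let $b$ be a ranking arrow for an $\varepsilon$-bounded PTS $c$. If $\ell(x)\ge n$, then $b(x)\sqsubseteq a_n$.*

*Proof.* Put $f(x)=a_{\min\{\ell(x),n\}}$. By (Coind) and (Ind), it suffices to show that $\Phi_{c,r}(f)\sqsubseteq f$. Fix $x$ and let $k=\min\{\ell(x),n\}$.

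If $k=0$, then $f\sqsubseteq\mathbf 1$ and (1) give $\Phi_{c,r}(f)(x)\sqsubseteq\mathbf 1=f(x)$.

Let $k\ge1$. By (2), $x$ is not accepting and all its successors $y$ have $f(y)\sqsubseteq a_{k-1}$. One of them, of probability at least $\varepsilon$, has $f(y)\sqsubseteq a_k$. Move mass exactly $\varepsilon$ from that successor up to $a_k$, and all remaining mass up to $a_{k-1}$. This gives $\Phi_{c,r}(f)(x)\sqsubseteq a_{k-1}\oplus a_k=a_k=f(x)$. ∎

*Proof (Thm. III.2, 1 ⇒ 3).* Let $b$ be a ranking arrow with $h\le q\circ b$, and put $p=q\circ b$. By (Lax), $p\le q\circ r\circ F_{\mathsf p}b\circ c\le\Phi_{c,\sigma}(p)$, so $p$ is a submartingale. By Lem. III.9, $\sup\{p(x)\mid\ell(x)\ge n\}\le q(a_n)$. This tends to $0$ by Thm. III.6. ∎

### C. Two Dimensions Suffice

The following construction is used three times in this paper. It adds one real coordinate to a corecursive algebra that estimates reachability only crudely. Its uniqueness argument is a form of the zero-one law [14], [15]. The idea of making a fixed point unique below an upper bound also underlies [11].

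**Lemma III.10 (capping).** *Let $\lambda:F_{\mathsf p}L\to L$ be a monotone corecursive algebra on a complete lattice, and let $\kappa:L\to[0,1]$ be monotone. Suppose that for every $\eta>0$ there is $C\ge 0$ such that*

$$\kappa\circ(\!|c|\!)_\lambda\le\eta+C\cdot\mathrm{Reach}_c\quad\text{for every PTS }c. \tag{5}$$

*Then $[0,1]\times L$ carries a ranking domain, with $q$ the first projection, that certifies every submartingale $p\le\kappa\circ(\!|c|\!)_\lambda$ of every PTS $c$. It is normal if $\lambda$ is.*

*Proof.* For $\mu\in\mathcal D([0,1]\times L)$ with marginals $\mu_1$ and $\mu_2$, define

$$r(\mu,1)=\bigl(1,\;\lambda(\mu_2,1)\bigr),\qquad r(\mu,0)=\bigl(\min\{\mathrm{mean}(\mu_1),\,\kappa(\lambda(\mu_2,0))\},\;\lambda(\mu_2,0)\bigr).$$

Monotonicity, (Lax), preservation of joins by $q$, and the claim on normality are immediate. Each $\Phi_{c,r}$ has a fixed point by the Knaster–Tarski theorem.

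For uniqueness, note that the second component of any fixed point is $u=(\!|c|\!)_\lambda$. Let $(p,u)$ and $(p',u)$ be fixed points, and put $e=|p-p'|$. Then $e=0$ on $\mathsf{Acc}$. Outside $\mathsf{Acc}$ we have $p=\min\{\mathbb Xp,\kappa\circ u\}$ and likewise for $p'$, so $e\le\mathbb Xe$ and $e\le\kappa\circ u$. Iterating the first inequality, and then using (5) and the Markov property, we get

$$e(x)\le\mathbb E_x[e(X_n);\,T>n]\le\eta+C\,\mathbb E_x[\mathrm{Reach}_c(X_n);\,T>n]=\eta+C\Pr\nolimits_x(n<T<\infty).$$

Letting $n\to\infty$ and then $\eta\to0$ gives $e=0$.

Finally, if $p\le\kappa\circ u$ is a submartingale, then $(p,u)$ is a ranking arrow. ∎

**Proposition III.11.** *Let $\varepsilon\in(0,1)$, and let $f:\mathbb N_\infty\to[0,1]$ be nonincreasing with $\lim_kf(k)=f(\infty)=0$. There is a normal ranking domain on a product of two chains that certifies, in every $\varepsilon$-bounded PTS, every submartingale $p\le f\circ\ell$.*

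*Proof.* Let $L$ be the set of ordinals up to and including $\omega^2$, with $\sqsubseteq$ the reverse of the usual order $\le$. Put $\lambda(\mu,1)=0$. Let $\lambda(\mu,0)$ be the least $\alpha<\omega^2$ such that

- (a) $\mu\{\beta\mid\beta<\alpha\}=1$, or
- (b) $\alpha$ is a nonzero limit ordinal and $\mu\{\beta\mid\beta<\alpha\}\ge\varepsilon$.

If there is no such $\alpha$, let $\lambda(\mu,0)=\omega^2$. This algebra is monotone and normal, so each $\Phi_{c,\lambda}$ has a fixed point $u$. For $\alpha<\omega^2$, the set $\{u\le\alpha\}$ is determined by the sets $\{u\le\beta\}$ with $\beta<\alpha$. By transfinite induction $u$ is unique, so $\lambda$ is corecursive.

Put $\kappa(\alpha)=f(k)$ for $\omega k\le\alpha<\omega(k+1)$, and $\kappa(\omega^2)=0$. Let $U_k=\{x\mid u(x)<\omega(k+1)\}$.

We show by induction on $u(x)$ that $x\in U_k$ implies $\mathrm{Reach}_c(x)\ge\varepsilon^k$. This is clear for accepting $x$. If $u(x)$ satisfies (a), then all successors lie in $U_k$ and have smaller $u$. If it satisfies (b), then $k\ge1$, and successors of total probability at least $\varepsilon$ lie in $U_{k-1}$ and have smaller $u$. In both cases the bound follows from the induction hypothesis.

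Given $\eta>0$, choose $k$ with $f(k)\le\eta$. Then $\kappa\circ u\le\eta$ outside $U_k$, and $\kappa\circ u\le1\le\varepsilon^{-k}\,\mathrm{Reach}_c$ on $U_k$. So (5) holds and Lem. III.10 applies.

Now let $c$ be $\varepsilon$-bounded. Each state has finitely many successors, so (a) gives $\mathrm{Attr}(U_k)=U_k$. By (b), a state with a successor in $U_k$ lies in $U_{k+1}$. As $\mathsf{Acc}\subseteq U_0$, induction gives $W_k\subseteq U_k$. Hence $f\circ\ell\le\kappa\circ u$, which completes the proof. ∎

*Proof (Thm. III.2, 3 ⇒ 2).* Apply Prop. III.11 with $f(k)=\sup\{p(x)\mid\ell(x)\ge k\}$. ∎

One dimension is not enough, even without normality and even for luck number $1$.

**Proposition III.12.** *Consider the PTS with states $x,y,a$, where $a$ is the only accepting state and has a self-loop, $x$ moves to $y$, and $y$ moves to $x$ or $a$ with probability $1/2$ each. No totally ordered ranking domain has a ranking arrow $b$ for it with $q(b(x))=1$.*

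*Proof.* Let $w=\bigsqcup\{v\in R\mid q(v)<1\}$ and $w'=r(\delta_w,0)$.

Suppose that $q(w')=1$. Since the order is total, $w'$ is above every $v$ with $q(v)<1$, so $w\sqsubseteq w'$. Then $w$ is a ranking arrow for a non-accepting self-loop, and $q(w)=0$ by Thm. II.3. But (Lax) gives $q(w')\le q(w)$, a contradiction.

So $q(w')<1$. By (Lax), the element $r(\frac12\delta_{w'}+\frac12\delta_{\mathbf 1},0)$ has $q$-value less than $1$, and hence lies below $w$. Thus $[x\mapsto w',\,y\mapsto w,\,a\mapsto\mathbf 1]$ is a prefixed point. By (Coind) and (Ind), every ranking arrow satisfies $b(x)\sqsubseteq w'$. ∎

## IV. The Size of Complete Ranking Domains

The initial segments of the ladder are finite PTSs. By Thm. III.6, a normal ranking domain that is complete even just for finite PTSs therefore contains every finite Boolean lattice, and so every finite poset. We now ask whether it must contain more.

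Via cumulative distribution functions, the poset $\mathcal D\mathbb N_\infty$ of [1] is the set of nondecreasing sequences $\varphi:\mathbb N\to[0,1]$, ordered pointwise. It embeds in $\mathcal P(\mathbb N\times\mathbb Q)\cong\mathcal P\mathbb N$ by $\varphi\mapsto\{(n,s)\mid s<\varphi(n)\}$. Conversely, $\mathcal P\mathbb N$ embeds in it: send $S$ to the sequence whose $n$-th entry is $1-2^{-n-1}$ if $n\in S$ and $1-2^{-n}$ otherwise.

### A. Finite Lists Suffice for PTSs

**Theorem IV.1.** *There is a normal ranking domain, complete for all PTSs, on a lattice $[0,1]\times L$ in which $L$ is countable and has no infinite strictly ascending chain. The map $q$ is the first projection. Neither $\mathcal P\mathbb N$ nor $\mathcal D\mathbb N_\infty$ embeds in this domain.*

No bound on the transition probabilities is needed here. The idea is to round the distribution function of the hitting time *upwards* to a finite grid. The mesh of the grid is itself a discounted submartingale, which keeps the total rounding error below the reachability probability. The resulting overestimate is off by a factor of at most $2$, and Lem. III.10 removes that factor.

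**Definition IV.2.** Let $V=\{2^{-k}\mid k\in\mathbb N\}\cup\{0\}$. Let $L$ be the set of pairs $(v,\varphi)$, ordered pointwise, where $v\in V$ and $\varphi:\mathbb N\to[0,1]$ is nondecreasing with values in $v\mathbb Z$. In particular $v=0$ forces $\varphi=0$.

Let $\lambda(\mu,1)$ be the top element $(1,1)$. Let $\lambda(\mu,0)=(v',\varphi')$, where

$$v'=\max\{w\in V\mid 2w\le\mathbb E_\mu[v;\,v>w]\},\qquad\varphi'(0)=0,\qquad\varphi'(n+1)=\bigl\lceil\mathbb E_\mu[\varphi(n)]\bigr\rceil_{v'}.$$

Here $\lceil s\rceil_w$ is the least element of $w\mathbb Z$ that is at least $s$.

If $v'=0$, then $\mu$ is concentrated on $(0,0)$, since otherwise all sufficiently small $w>0$ would qualify. So the rounding is always defined.

An element $(2^{-k},\varphi)$ is described by a finite list of natural numbers: the number $k$, followed by the first time at which $\varphi$ is at least $i2^{-k}$, for each $i\in\{1,\dots,2^k\}$ for which there is such a time.

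*Proof (Thm. IV.1).*

*The lattice.* By the last observation $L$ is countable. In an ascending chain, $v$ is eventually constant. From then on, the finitely many first times, read in $\mathbb N_\infty$, can only decrease, so the chain stabilizes.

The poset $L$ has the least element $(0,0)$. The join of $(v_1,\varphi_1)$ and $(v_2,\varphi_2)$ is $(v,\lceil\max\{\varphi_1,\varphi_2\}\rceil_v)$ with $v=\max\{v_1,v_2\}$, because a coarser dyadic grid is contained in a finer one. As ascending chains stabilize, the finite joins of any subset have a greatest member. So $L$ is a complete lattice.

*The algebra.* The quantity $\mathbb E_\mu[v;v>w]$ is monotone in $v$, and rounding up to a coarser grid can only increase the result. Hence $\lambda$ is monotone. It is clearly normal.

Let $x\mapsto(v(x),\varphi_x)$ be a fixed point of $\Phi_{c,\lambda}$, and write $\psi_n(x)=\varphi_x(n)$. For nonzero $w\in V$, the set $\{v\ge w\}$ is determined by the sets $\{v\ge w'\}$ with $w'>w$. Induction along $w=1,\frac12,\frac14,\dots$ therefore determines $v$. Induction on $n$ then determines $\psi_n$. So $\lambda$ is corecursive.

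*The estimate.* On $\mathsf{Acc}$ we have $v=\psi_n=1$. Outside $\mathsf{Acc}$ we have

$$2v\le\mathbb Xv,\qquad\psi_0=0,\qquad\mathbb X\psi_n\le\psi_{n+1}\le\mathbb X\psi_n+v.$$

Induction on $n$ gives $\psi_n(x)\ge\Pr_x(T\le n)$ and $v(x)\le\Pr_x(T\le n)+2^{-n}$. In particular $v\le\mathrm{Reach}_c$.

We claim that $\psi_n+v\le2\,\mathrm{Reach}_c$. This holds on $\mathsf{Acc}$, and it holds everywhere for $n=0$. Outside $\mathsf{Acc}$ the induction step is

$$\psi_{n+1}+v\le\mathbb X\psi_n+2v\le\mathbb X(\psi_n+v)\le2\,\mathbb X\,\mathrm{Reach}_c=2\,\mathrm{Reach}_c.$$

With $\kappa(v,\varphi)=\sup_n\varphi(n)$ we conclude that

$$\mathrm{Reach}_c\le\kappa\circ(\!|c|\!)_\lambda\le2\,\mathrm{Reach}_c.$$

The right inequality gives (5). By the left one, the normal ranking domain of Lem. III.10 certifies the submartingale $\mathrm{Reach}_c$.

*Non-embedding.* Suppose that $\mathcal P\mathbb N$ embeds in $[0,1]\times L$. Among the sets with infinite complement, choose $S$ whose $L$-component is maximal. For distinct $i,j\notin S$, the sets $S\cup\{i\}$ and $S\cup\{j\}$ then have the same $L$-component as $S$. Their images are therefore comparable, a contradiction. ∎

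### B. Distributions Are Necessary for MDPs

In this subsection $F=F_{\mathsf m}$.

**Theorem IV.3.** *For a complete lattice $R$ the following are equivalent.*

1. *$R$ carries a normal ranking domain that is complete for all MDPs.*
2. *$R$ carries a normal ranking domain that is complete for finite MDPs.*
3. *$\mathcal D\mathbb N_\infty$, or equivalently $\mathcal P\mathbb N$, embeds in $R$.*

*Proof.* The implication 1 ⇒ 2 is trivial.

*2 ⇒ 3.* Call a non-accepting state whose only transition is a self-loop a *trap*, and let $\mathbf 0\in R$ be its value. By (1) and (Ind), $\mathbf 0\sqsubseteq\mathbf 1$. For $p\in[0,1)$ put

$$G_p(y)=r\bigl(\{\delta_y,\;p\delta_{\mathbf 1}+(1-p)\delta_{\mathbf 0}\},\,0\bigr).$$

This is monotone in $y$ and in $p$.

Consider a state that may either stay where it is, or gamble and move to an accepting self-loop with probability $p$ and to a trap otherwise. Its reachability probability is $p$. Its value $e_p$ satisfies $e_p=G_p(e_p)$. By (Coind) and Thm. II.3,

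$$y\sqsubseteq G_p(y)\quad\text{implies}\quad y\sqsubseteq e_p\ \text{ and }\ q(y)\le p. \tag{6}$$

In particular $e_p$ is monotone in $p$.

Put $x_{p,n}=G_0^n(e_p)$. Since $G_0(e_p)\sqsubseteq G_p(e_p)=e_p$, these elements decrease with $n$ and lie below $e_p$. The element $x_{p,n}$ is the value of a state in a finite MDP: put $n$ states in front of the gamble, each choosing between the next state and the trap. By completeness, $q(x_{p,n})=p$.

Put $y_n=\bigsqcup_{p<1}x_{p,n}$. Then $q(y_n)=1$, the $y_n$ decrease, and $y_{n+1}\sqsubseteq G_0(y_n)$. We claim that

$$y_n\not\sqsubseteq e_p\sqcup y_{n+1}\qquad(n\in\mathbb N,\;p<1). \tag{7}$$

Otherwise $z=e_p\sqcup y_n$ would satisfy

$$z\sqsubseteq e_p\sqcup y_{n+1}\sqsubseteq G_p(e_p)\sqcup G_0(y_n)\sqsubseteq G_p(z),$$

and (6) would give $1=q(z)\le p$.

Let $p_0=0$. Given $p_n$, put $z_n=e_{p_n}\sqcup y_{n+1}$, and use (7) to choose $p_{n+1}<1$ with $x_{p_{n+1},n}\not\sqsubseteq z_n$. Necessarily $p_{n+1}>p_n$.

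For $i<n$ we have $x_{p_{i+1},i}\sqsubseteq e_{p_{i+1}}\sqsubseteq e_{p_n}\sqsubseteq z_n$. For $i>n$ we have $x_{p_{i+1},i}\sqsubseteq y_i\sqsubseteq y_{n+1}\sqsubseteq z_n$. By Lem. II.7, $\mathcal P\mathbb N$ embeds in $R$.

*3 ⇒ 1.* We first extend the distribution-valued algebra of [1] to MDPs. On nondecreasing sequences define

$$\lambda(\Gamma,1)(n)=1,\qquad\lambda(\Gamma,0)(0)=0,\qquad\lambda(\Gamma,0)(n+1)=\max_{\mu\in\Gamma}\mathbb E_\mu[\varphi(n)].$$

This algebra is monotone and normal. By induction on $n$, the only fixed point of $\Phi_{c,\lambda}$ is $x\mapsto(\Phi_{c,\sigma}^{n+1}(0)(x))_n$. The supremum of this sequence is $\mathrm{Reach}_c(x)$.

Let $i:\mathcal D\mathbb N_\infty\to R$ be an embedding, and let $\bar p$ denote the constant sequence with value $p\in[0,1]$. Define

$$j(a)=\bigsqcup\{\varphi\mid i(\varphi)\sqsubseteq a\},\qquad r=i\circ\lambda\circ F_{\mathsf m}j,\qquad q(a)=\inf\bigl(\{1\}\cup\{p\mid a\sqsubseteq i(\bar p)\}\bigr).$$

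The map $j$ is monotone and $j\circ i=\mathrm{id}$. So $r$ is monotone and normal, and $i\circ(\!|c|\!)_\lambda$ is a fixed point of $\Phi_{c,r}$. If $b$ is any fixed point, then $j\circ b$ is a fixed point of $\Phi_{c,\lambda}$, and hence $b=i\circ\Phi_{c,\lambda}(j\circ b)=i\circ(\!|c|\!)_\lambda$. Thus $r$ is corecursive.

The map $q$ is monotone. If $\sup_{a\in A}q(a)<p\le1$, then every $a\in A$ lies below $i(\bar p)$, and so $q(\bigsqcup A)\le p$. Thus $q$ preserves all joins.

Finally, $q(i(\varphi))=\sup_n\varphi(n)$. This gives completeness. It also gives $j(a)(n)\le q(a)$ for all $a$ and $n$, whence

$$q(r(\Gamma,0))=\sup_n\max_{\mu\in\Gamma}\mathbb E_{a\sim\mu}[j(a)(n)]\le\max_{\mu\in\Gamma}\mathbb E_{a\sim\mu}[q(a)].$$

As (Lax) is trivial in the accepting case, this proves (Lax). ∎

## V. Conclusions and Future Work

For normal ranking domains, the tension observed in [1] between simple values and completeness is inherent in the axioms. On PTSs with probabilities bounded away from $0$, finite breadth gives exactly the power of two dimensions, and for almost-sure reachability that power is described by a game without probabilities. Completeness for PTSs requires unbounded breadth, but only a real number and a finite list per state. For maximal reachability in MDPs, the distribution-valued domain is the least complete normal one up to embedding.

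The lists in Def. IV.2 can be very long, and we make no claim that they are easy to synthesize. Finding useful templates for them is one direction. Another is to extend Thm. III.2 to systems with arbitrarily small transition probabilities, where the luck number would have to account for the cost of each fixed outcome. Finally, without normality, the least number of chains in whose product a complete ranking domain for PTSs can embed is $2$ or $3$, by Prop. III.12 and Prop. A.1. We do not know which.

## Appendix

### A. Normality Cannot Be Dropped

**Proposition A.1.** *The cube $[0,1]^3$, with the product order, carries a ranking domain that is complete for all PTSs.*

By Thm. III.6 this domain is not normal. The construction codes a rounded value iteration as a point on an antichain of the square. It extends the algebra from that antichain by the usual infimum formula for extending Lipschitz maps.

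*Proof.*

*Rounded iteration.* Let $Z$ be the set of all sequences $\varphi$ with $\varphi(n)\in2^{-n}\mathbb Z\cap[0,1]$. Define $\beta:F_{\mathsf p}Z\to Z$ as follows. Let $\beta(\mu,1)$ be constantly $1$. Let $\beta(\mu,0)(0)=0$, and let $\beta(\mu,0)(n+1)$ be $\mathbb E_\mu[\varphi(n)]$ rounded down to $2^{-n-1}\mathbb Z$.

Recursion on $n$ defines a fixed point $x\mapsto\varphi_x$ of $\Phi_{c,\beta}$, and induction gives $\varphi_x(n)\le\mathrm{Reach}_c(x)$. By Fatou's lemma, $x\mapsto\liminf_n\varphi_x(n)$ is a prefixed point of $\Phi_{c,\sigma}$, so it is at least $\mathrm{Reach}_c$. Hence

$$\sup_n\varphi_x(n)=\mathrm{Reach}_c(x). \tag{8}$$

*Coding.* Put $w_n=4^{-(n+1)^2}$, $s_n=\sum_{m>n}w_m$ and $e(\varphi)=\sum_nw_n\varphi(n)\in[0,1]$. Then $3s_n\le2^{-n}w_n$. If two sequences first differ at $n$, their $e$-values differ by at least $2^{-n}w_n-s_n\ge2s_n$. If they agree up to and including $n$, their $e$-values differ by at most $s_n$.

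We identify $\varphi$ with $(e(\varphi),1-e(\varphi))$. This makes $Z$ an antichain in $L=[0,1]^2$. Put $\Delta(u,v)=\max\{0,u_1-v_1,u_2-v_2\}$. This function satisfies the triangle inequality, and on $Z$ it is the distance between $e$-values. For $\mu\in\mathcal DY$ and $f,g:Y\to Z$ we have

$$\Delta\bigl(\beta(\mathcal Df(\mu),t),\,\beta(\mathcal Dg(\mu),t)\bigr)\le\tfrac12\sup_y\Delta(f(y),g(y)). \tag{9}$$

Indeed, if $n$ is the least index at which some $f(y)$ and $g(y)$ differ, then the two outputs agree up to and including $n$.

*Extension.* Define $\lambda:F_{\mathsf p}L\to L$ coordinatewise, for $i=1,2$, by

$$\lambda_i(\mu,t)=\min\Bigl\{1,\;\inf_\pi\Bigl(\beta_i(\pi_2,t)+\tfrac12\sup_{(u,z)\in\mathrm{supp}\,\pi}\Delta(u,z)\Bigr)\Bigr\}.$$

Here $\pi\in\mathcal D(L\times Z)$ ranges over the distributions with first marginal $\mu$, and $\pi_2$ is the second marginal.

On $F_{\mathsf p}Z$ we have $\lambda=\beta$. The diagonal coupling gives $\lambda\le\beta$, and (9), applied to the two projections on $\mathrm{supp}\,\pi$, gives $\lambda\ge\beta$.

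Moreover, $\lambda$ satisfies (9) for all $f,g:Y\to L$. To see this, take any $\pi$ with first marginal $\mathcal Dg(\mu)$. Draw $y$ from $\mu$, and then draw $z$ from $\pi$ conditioned on the first component being $g(y)$. The law of $(f(y),z)$ has marginals $\mathcal Df(\mu)$ and $\pi_2$, and $\Delta(f(y),z)\le\Delta(f(y),g(y))+\Delta(g(y),z)$. Taking the infimum over $\pi$ proves the claim.

It follows that every $\Phi_{c,\lambda}$ is monotone and is a contraction for the supremum metric. By Banach's theorem $\lambda$ is corecursive. Since it extends $\beta$, we have $(\!|c|\!)_\lambda(x)=\varphi_x$.

*Capping.* Let $\kappa(u)$ be the supremum of $\sup_n\varphi(n)$ over all $\varphi\in Z$ that lie below $u$ in $[0,1]^2$. This map is monotone. Since $Z$ is an antichain, (8) gives $\kappa\circ(\!|c|\!)_\lambda=\mathrm{Reach}_c$. Lem. III.10 now yields a complete ranking domain on $[0,1]\times L=[0,1]^3$. ∎
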